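# Tensor Factor Model Estimation by Partial Contraction: A Staircase of Computational Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loading spaces of a tensor factor model are commonly estimated from a lagged autocovariance tensor, either by keeping all of its modes (TOPUP) or by tracing out all but one (TIPUP). We ask how many modes should be traced out, and at which lag. The answer gives the computational threshold of the model with diverging ranks and unknown noise covariance, for equal mode dimensions and separable factor autocovariance. If the factors are serially uncorrelated, or if their autocorrelations cancel, the threshold is a staircase: over whole ranges of the sample size, more data do not lower the required signal strength. With $K$ modes of rank $q$, signal cancellation costs up to a factor $q^{(K-2)/2}$, and so costs nothing for matrix series. Without cancellation, a weak autocorrelation $\rho$ can cost $\rho^{-(K-2)/(K-1)}$, where TIPUP pays $\rho^{-1}$. This is achieved by contracting the lag-zero covariance against TIPUP matrices that are themselves dominated by noise. Polynomial-time estimators attain the thresholds without logarithmic factors. We prove lower bounds for polynomial estimators of degree $D$ that match up to a factor of order $D^K$.

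## 1. Introduction

Many time series in economics, imaging and network analysis have a large array as the observation at each time. A standard way to reduce their dimension is the tensor factor model of Chen, Yang and Zhang (2022),

$$
\mathcal X_t=\lambda\,\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t,\qquad t=1,\dots,T. \tag{1.1}
$$

Here $\mathcal F_t$ is a latent process and the $A_k$ are loading matrices, which we take to be $p\times q$. The noise is white in time, while its covariance across the array is unknown and bounded by $\sigma^2I$. The goal is to estimate the projection $P_k$ onto the column space of $A_k$. Write

$$
\theta=\lambda^2/\sigma^2,\qquad \gamma=(p^K/T)^{1/2}.
$$

Han, Chen, Yang and Zhang (2024) showed that iterative projection gives sharp rates once a reasonable initial estimator is available. The required size of $\theta$ is thus set by the initialization, for which they use two procedures. TOPUP unfolds the whole lagged autocovariance tensor. TIPUP first takes the trace over $K-1$ modes. For strongly autocorrelated factors it needs $\theta\gtrsim\gamma/q^{K-1}$, but it loses the signal when autocorrelations of opposite signs cancel in the trace. Both discard lag zero, which is biased by the noise covariance. Han et al. proved that the TIPUP requirement is computationally unavoidable for fixed ranks, under a planted clique hypothesis, and left diverging ranks open.

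Between the two procedures lies a family: trace out $j$ modes and keep the others. We ask which member should be used, and whether anything outside the family does better. Let $\rho$ be the size of the lag-one autocorrelation of the factors. We find the following.

1. **A staircase.** Suppose that $\rho=0$, or that autocorrelations may cancel and $T\le(p/q)^K$. Then the threshold for $\theta$ is
$$
\min_{0\le j\le K-2}\ \max\Big\{(p/q)^j,\ \gamma/q^{(K+j)/2}\Big\}. \tag{1.2}
$$
It is attained by tracing out $j$ modes at lag zero. As a function of $T$, it alternates between slopes and plateaus. The plateaus with $j\ge1$ disappear if computation is unrestricted or if the noise is isotropic.

2. **The cost of cancellation.** For $\rho\asymp1$ and $T\ge(p/q)^{K-2}$, the threshold is $\gamma/q^{K-1}$ without cancellation and $\gamma/q^{K/2}$ with it. For $K\ge3$ and diverging ranks, cancellation therefore makes the problem itself harder.

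3. **Two lags do better than either.** Without cancellation and for small $\rho$, the family of traces is not enough. One should contract the lag-zero covariance against noisy lag-one TIPUP matrices. This can succeed polynomially below both (1.2) and the TIPUP requirement.

By a threshold we mean that a polynomial-time estimator is consistent above it, and that all low-degree polynomial estimators have trivial risk below it. Both statements are proved unconditionally. Reading the second as hardness for all efficient algorithms is the usual low-degree heuristic.

*Related work.* Autocovariance methods for factor models were developed by Lam, Yao and Bathia (2011) and Wang, Liu and Chen (2019). Lag-zero methods for tensors include those of Barigozzi et al. (2022) and Chen and Lam (2024). For vector series, Lyu and Yuan (2025) reduce noise bias through linear combinations of lags; our combination is multiplicative. Computational limits for tensor SVD and tensor PCA with independent noise appear in Zhang and Xia (2018) and Fu and Sohn (2026). To our knowledge, none of the three phenomena above has been identified before.

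Several of our tools are borrowed. Viewing a Kronecker product as a rank-one array goes back to Van Loan and Pitsianis (1993), and was used for covariances by Tsiligkaridis and Hero (2013). Our convex program combines the sum-of-squares approach of Hopkins, Shi and Steurer (2015) with the curvature argument of Vu et al. (2013). Richard and Montanari (2014) observed that side information helps in tensor PCA. Our lower bound starts from the cumulant inequality of Schramm and Wein (2022).

Section 2 presents the model and the estimators. Section 3 gives the upper and lower bounds and compares them with existing results. Section 4 states a probabilistic inequality used in the analysis, and Section 5 concludes. All proofs are in the appendices.

## 2. Tensor Factor Model by Partial Contraction

### 2.1. Notation and preliminaries

We write $\otimes$ for the Kronecker product and vectorize arrays in lexicographic order. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\rm S}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Frobenius norm is also used for tensors.

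By symmetry it suffices to estimate $P_1$. The loss is

$$
\ell(\widehat P)=\|\widehat P-P_1\|_{\rm F}^2/q .
$$

The zero matrix has loss 1. A projection of rank $q$ has loss $2q^{-1}\operatorname{tr}\{P_1(I-\widehat P)\}\le2$.

Throughout, $K\ge2$ is fixed, $\log p\le q\le p/16$ and $T\ge4K$. Put $\epsilon=q/p$ and $n=\lfloor T/(4K)\rfloor$. Positive constants $c,C$ depend only on $K$ and the constant $C_0$ below.

### 2.2. Tensor factor model

**Assumption 1.** The $\mathcal E_t$ are independent centered Gaussian tensors, independent of the factors, with $\Sigma_t=\operatorname{Cov}(\operatorname{vec}\mathcal E_t)\preceq\sigma^2I$.

**Assumption 2.** The process $f_t=\operatorname{vec}\mathcal F_t$ is centered, stationary, Gaussian and $n$-dependent. The covariance of $(f_1,\dots,f_T)$ is at most $C_0I$, for a fixed $C_0\ge2$. For some $0\le\rho\le1/2$,

$$
\mathbb Ef_tf_t^\top=I,\qquad \mathbb Ef_{t-1}f_t^\top=\rho\,J_1\otimes\cdots\otimes J_K. \tag{2.1}
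$$

All singular values of the $A_k$ and of the $q\times q$ matrices $J_k$ lie in $[1/2,2]$.

For given $(p,q,T,\theta,\rho)$, let $\mathscr P_\pm$ be the class of laws satisfying both assumptions. Let $\mathscr P_+$ be the subclass in which every $J_k$ is symmetric positive definite. Our estimators are scale invariant, so we set $\sigma=1$. Define

$$
H_k=A_kA_k^\top,\qquad V_k=A_kJ_kA_k^\top .
$$

The lag-one TIPUP matrix for mode $k$ has mean $\rho\theta\,(\prod_{l\ne k}\operatorname{tr}V_l)V_k$. In $\mathscr P_+$ these traces are of order $q$, so there is no signal cancellation. In $\mathscr P_\pm$ they may vanish.

### 2.3. Estimating procedures

Take $K$ blocks of $n+1$ consecutive times, separated by gaps of $n$ times. The blocks are independent. For $1\le L\le K$, let $X_t$ be the $p^L\times p^{K-L}$ unfolding of $\mathcal X_t$ whose rows are indexed by the first $L$ modes. Given $p\times p$ matrices $Q_k$, $k>L$, define the contracted autocovariance

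$$
\widehat S_h(Q)=\frac1n\sum_tX_{t-h}\,Q\,X_t^\top,\qquad Q=Q_{L+1}\otimes\cdots\otimes Q_K,\quad h\in\{0,1\}. \tag{2.2}
$$

The sum is over the last $n$ times of a block. TOPUP is based on $L=K$, and TIPUP on $L=1$ with $Q=I$. Let $\widehat V_k$ be the lag-one TIPUP matrix for mode $k$, computed on block $k$.

For $L\ge2$, the signal in (2.2) is a Kronecker product, and we extract it by a convex program. Let $\xi,\zeta$ be square matrices of indeterminates of size $p^{\lfloor L/2\rfloor}$. Let $\eta$ be one of size $p$ if $L$ is odd, and of size 1 if $L$ is even. Consider linear functionals $\widetilde{\mathbb E}$ on polynomials of degree at most four in these variables that are nonnegative on squares and satisfy

$$
\widetilde{\mathbb E}1=1,\qquad \widetilde{\mathbb E}\|\xi\|_{\rm F}^4\le1,\quad \widetilde{\mathbb E}\|\eta\|_{\rm F}^4\le1,\quad \widetilde{\mathbb E}\|\zeta\|_{\rm F}^4\le1 .
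$$

Let $\mathcal K$ be the set of all matrices $\widetilde{\mathbb E}(\xi\otimes\eta\otimes\zeta)$. It is compact, convex and symmetric about zero. It contains every Kronecker product of $L$ matrices of size $p\times p$ and unit Frobenius norm. Put $\|N\|_{\mathcal K}=\max_{Z\in\mathcal K}\langle N,Z\rangle$.

Given a $p^L\times p^L$ matrix $\widehat S$, compute

$$
\widehat Z\in\arg\max\big\{\langle\widehat S,Z\rangle:\ Z\in\mathcal K,\ \|Z\|_{\rm S}\le q^{-L/2},\ \|Z\|_*\le q^{L/2}\big\}. \tag{2.3}
$$

This is a semidefinite program of size $p^{O(K)}$; as usual, we ignore numerical precision. Let $\operatorname{mat}_1(\widehat Z)$ be the $p\times p^{2L-1}$ unfolding along the first row mode. Let $\operatorname{UP}(\widehat S)$ be the projection onto its $q$ leading left singular vectors.

**(i) Traced estimators.** For $0\le j\le K-2$, ${\rm TR}(h,j)$ is $\operatorname{UP}(\widehat S_h(I))$ with $L=K-j$, computed on block 1.

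**(ii) Steered estimators.** For $0\le j\le K-3$, ${\rm ST}(j)$ is $\operatorname{UP}(\widehat S_0(Q))$ with $L=2$, computed on block 1. Here $Q_k=\widehat V_k$ for $3\le k\le K-j$, and $Q_k=I$ for the last $j$ modes.

We call the estimators ${\rm TR}(0,j)$, ${\rm ST}(j)$, ${\rm TR}(1,0)$ and ${\rm TR}(1,K-2)$ the *candidates*. There are at most $2K-1$ of them.

**(iii) Pooled projection.** Compute all candidates for each mode $k$, by relabeling the modes. Let $\widetilde P_k$ project onto the sum of their ranges. On block 2, let $\check P_1$ project onto the $q$ leading eigenvectors of $\widehat S_0(\widetilde P_2\otimes\cdots\otimes\widetilde P_K)$. This is one projection step in the manner of Han et al. (2024), taken at lag zero. Its only input besides the data is $q$.

## 3. Theoretical Properties

### 3.1. Notation

For $0\le j\le K-2$ and $\star\in\{+,\pm\}$, define

$$
\beta_j^\pm=q^{-1/2},\qquad \beta_j^+=\max\{q^{-1/2},\rho^{1/(K-1-j)}\},\qquad \vartheta_j^\star=\frac{\gamma}{q^{K-1}(\beta_j^\star)^{K-2-j}} .
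$$

In particular $\vartheta_j^\pm=\gamma/q^{(K+j)/2}$. With $1/0=\infty$, let

$$
\vartheta_{\rm lag}^+=\frac{\gamma}{\rho\,q^{K-1}},\qquad \vartheta_{\rm lag}^\pm=\frac{\gamma}{\rho\,q^{K/2}} .
$$

The threshold for the class $\mathscr P_\star$ is

$$
\theta_\star=\min\Big[\vartheta^\star_{\rm lag},\ \min_{0\le j\le K-2}\max\{(p/q)^j,\ \vartheta_j^\star\}\Big]. \tag{3.1}
$$

### 3.2. General error bounds

**Theorem 3.1.** *Let $\star\in\{+,\pm\}$. For every $(p,q,T,\theta,\rho)$, one of the candidates $\widehat P$ satisfies*

$$
\sup_{\mathscr P_\star}\mathbb E\,\ell(\widehat P)\le C\Big(\frac{\theta_\star}{\theta}+\frac qp+\frac1{\sqrt q}+\frac1{\sqrt T}\Big).
$$

**Remark 3.1** (Origin of the threshold). A mode that is kept contributes a factor $\sqrt q$ to the Frobenius norm of the signal, and a mode that is traced contributes $q$. The sampling error is of order $\gamma$ in both cases. At lag zero, however, each trace multiplies the ratio of bias to signal by $p/q$. This trade-off gives (1.2).

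A rescaled TIPUP matrix is $\beta V_k$ plus a random matrix of norm about one, where $\beta\asymp\rho\theta q^{K-1}/\gamma$. Contracting against it multiplies the signal by $\beta q$ and the bias by no more. This beats keeping the mode as soon as $\beta>q^{-1/2}$, long before the signal dominates that matrix. Combining this value of $\beta$ with $\theta q^{K-1}\beta^{K-2-j}=\gamma$ gives $\beta^{K-1-j}\asymp\rho$.

When $\theta$ diverges, pooling removes the choice of candidate and gives a bound in spectral norm.

**Corollary 3.1.** *Suppose that $q,T\to\infty$, $q/p\to0$ and $\theta/\max(1,\theta_\star)\to\infty$. Then, uniformly over $\mathscr P_\star$,*

$$
\|\check P_1-P_1\|_{\rm S}=O_{\mathbb P}\Big(\frac1\theta+\sqrt{\frac{p}{\theta\,Tq^{K-1}}}\Big).
$$

The second term has the order of the statistical lower bound in Theorem 3.5 of Han et al. (2024). The first is the bias from the unknown noise covariance.

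### 3.3. Computational lower bound and statistical benchmark

**Theorem 3.2.** *Let $\star\in\{+,\pm\}$ and $1\le D\le cp/\log(pT)$.*

*(i) If $\theta\le cD^{-K}\theta_\star$, there is a prior on $\mathscr P_\star$ under which*

$$
\mathbb E\,\ell(\widehat P)\ge1-Cq/p
$$

*for every matrix $\widehat P$ whose entries are polynomials of degree at most $D$ in $(\mathcal X_1,\dots,\mathcal X_T)$.*

*(ii) If $\theta\le cD^{-K}\gamma/q^{K-1}$, the same holds for a prior on $\mathscr P_+$ with $\Sigma_t=I$.*

For polylogarithmic $D$, Theorems 3.1 and 3.2 match up to a polylogarithmic factor. The polynomials may use all lags and all cross products of the data.

Part (ii) shows that the rank dependence $\gamma/q^{K-1}$ of the TIPUP requirement is optimal even for isotropic noise. This answers, for low-degree estimators and equal mode dimensions, the question left open after Theorem 3.4 of Han et al. (2024).

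To see which parts of (3.1) are computational, consider the least squares fit to $(\mathcal X_1,\dots,\mathcal X_T)$ by an order-$(K+1)$ tensor whose first $K$ multilinear ranks are at most $q$. Let $\widehat P^{\rm LS}$ be a rank-$q$ projection whose range contains the mode-1 column space of the fit.

**Proposition 3.1.** *As $T\to\infty$, uniformly over $\mathscr P_\pm$,*

$$
\ell(\widehat P^{\rm LS})=O_{\mathbb P}\Big(\frac1\theta+\frac{p}{\theta\,Tq^{K-1}}\Big).
$$

### 3.4. Comparisons

**3.4.1. Comparison across sample sizes.** If $T\le(p/q)^K$, then $\vartheta_{\rm lag}^\pm$ exceeds the term $j=0$ in (3.1). Hence $\theta_\pm$ equals (1.2) for every $\rho$, and cancelling autocorrelation is worth no more than none.

For $1\le j\le K-2$, let $T_j=p^{K-2j}/q^{K-j}$. Then $\theta_\pm=(p/q)^j$ throughout $T_j\le T\le qT_j$. Every plateau with $j<K/2$ occurs when $q$ is a small power of $p$. For $K=3$, $\rho=0$ and $q^2\ll p$, the picture is as follows.

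| Sample size | Threshold | Modes traced | Sufficient for least squares |
|---|---|---|---|
| $T\le p/q^2$ | $\gamma/q^2$ | 1 | $\theta\gg p/(Tq^2)$ |
| $p/q^2\le T\le p/q$ | $p/q$ | 1 | $\theta\gg1$ |
| $p/q\le T\le(p/q)^3$ | $\gamma/q^{3/2}$ | 0 | $\theta\gg1$ |
| $T\ge(p/q)^3$ | $1$ | 0 | $\theta\gg1$ |

The analysis of ${\rm TR}(0,j)$ does not use the second equation in (2.1). Thus (1.2) is also the threshold when the form of the factor autocovariance is left unrestricted.

**3.4.2. Comparison with TOPUP.** With signal strengths evaluated at their population values, the initialization condition in Theorem 3.1 of Han et al. (2024) requires at least $\theta\gtrsim\gamma(p/q)^{(K-1)/2}/\rho$. The threshold $\theta_\pm$ is smaller by a factor of at least $p^{(K-1)/2}q^{1/2}$.

For $\rho\asymp1$ and $T\ge(p/q)^{K-2}$, formula (3.1) gives $\theta_\pm/\theta_+\asymp q^{(K-2)/2}$. By Theorem 3.2, no low-degree estimator removes this remaining cost of cancellation. For $K=2$ the two thresholds coincide for all parameter values.

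**3.4.3. Comparison with TIPUP.** In $\mathscr P_+$, the TIPUP guarantee requires $\theta\gtrsim\gamma/(\rho q^{K-1})$. For $(p/q)^{K-2}\le T\le p^K/q^{2K-2}$, we have instead

$$
\theta_+=\frac{\gamma}{q^{K-1}}\min\big\{q^{(K-2)/2},\ \rho^{-(K-2)/(K-1)}\big\}.
$$

Take $K=3$ and $\rho=q^{-1/2}$. The TIPUP requirement and the threshold for uncorrelated factors are then both $\gamma/q^{3/2}$, whereas ${\rm ST}(0)$ needs only $\gamma/q^{7/4}$.

## 4. A bound for Gaussian cross products

The next lemma controls the sampling error in (2.3). It holds for any number of summands and either parity of $L$, with no logarithmic factor.

**Lemma 4.1.** *Let $2\le L\le K$. For $e=1,2$, let $(\Pi_e,p_e)$ be either $(I_{p^L},p)$ or $(P_1\otimes\cdots\otimes P_L,q)$. Let $g_i\sim N(0,\Pi_1)$ and $g_i'\sim N(0,\Pi_2)$ be all independent. For any finite sequence $\alpha_i\ge0$,*

$$
\mathbb E\Big\|\sum_i\alpha_ig_ig_i'^\top\Big\|_{\mathcal K}\le C\|\alpha\|_2\,(p_1p_2)^{L/4}.
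$$

For one summand with $\Pi_1=\Pi_2=I$, the bound is $Cp^{L/2}$, while the spectral norm is of order $p^L$. This is why (2.3) works with $T\ll p^K$.

## 5. Summary

We have determined the low-degree computational threshold of the tensor factor model with diverging ranks and unknown noise covariance, with and without signal cancellation. Three operations on a mode suffice to attain it: keeping the mode, tracing it out, and contracting it against a TIPUP matrix. The number of modes that can be traced at lag zero is limited by bias, and this produces the staircase.

The results assume Gaussian data and equal mode dimensions. For partial cancellation, between $\mathscr P_+$ and $\mathscr P_\pm$, they give upper and lower bounds that need not match. The program (2.3) is polynomial in size but large, and we have not sought a fast implementation.

## Appendix A: Proof of Theorem 3.1

We split each contracted autocovariance into signal, bias and sampling error, and then apply Lemma D.2.

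**Step 1. Decomposition.** For deterministic $Q$,

$$
\begin{aligned}
\widehat S_0(Q)&=\theta\prod_{k>L}\langle Q_k,H_k\rangle\bigotimes_{k\le L}H_k+B+N,\\
\widehat S_1(Q)&=\rho\theta\prod_{k>L}\langle Q_k,V_k\rangle\bigotimes_{k\le L}V_k+N,
\end{aligned} \tag{A.1}
$$

where in each line $N=\widehat S_h(Q)-\mathbb E\widehat S_h(Q)$.

For a matrix $\Lambda$ with blocks $\Lambda_{bb'}$ indexed by mode $k$, write $\Lambda[Q_k]=\sum_{b,b'}(Q_k)_{bb'}\Lambda_{bb'}$. The bias $B$ results from applying these contractions, for $k>L$, to the average of the $\Sigma_t$. The SVD of $Q_k$ gives

$$
\|\Lambda[Q_k]\|_{\rm S}\le\|Q_k\|_*\|\Lambda\|_{\rm S}. \tag{A.2}
$$

Let $P=P_1\otimes\cdots\otimes P_K$. The covariance of the data in a block is at most $I+C\theta\,I\otimes P$. This is the covariance of $z_t+\sqrt{C\theta}P\tilde z_t$, with all $z_t,\tilde z_t$ independent standard Gaussian. By Lemma D.1, any expected seminorm of $N$ is at most $C$ times the sum of the expected seminorms of the four matrices

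$$
n^{-1}\sum_t\operatorname{mat}(\Pi z_t)\,Q\,\operatorname{mat}(\Pi'z_t')^\top,\qquad \Pi,\Pi'\in\{I,\sqrt\theta P\}. \tag{A.3}
$$

Here $\operatorname{mat}$ is the $p^L\times p^{K-L}$ unfolding, and $(z_t')$ is an independent copy of $(z_t)$.

Let $L\ge2$, and put $P_{>L}=\bigotimes_{k>L}P_k$ and

$$
a_k=\max\big\{\|Q_k\|_{\rm F}/\sqrt p,\ \|P_kQ_k\|_{\rm F}/\sqrt q,\ \|Q_kP_k\|_{\rm F}/\sqrt q\big\}.
$$

The SVD of $Q$, $P_{>L}Q$, $QP_{>L}$ or $P_{>L}QP_{>L}$ puts each matrix (A.3) in the form of Lemma 4.1. Apart from the powers of $\theta$, $\|\alpha\|_2$ is $n^{-1/2}$ times the Frobenius norm of the matrix decomposed. Hence

$$
\begin{aligned}
\mathbb E\|N\|_{\mathcal K}&\le\frac C{\sqrt n}\big\{p^{K/2}+\sqrt\theta(pq)^{K/4}+\theta q^{K/2}\big\}\prod_{k>L}a_k\\
&\le C\gamma(1+\theta\epsilon^{K/2})\prod_{k>L}a_k.
\end{aligned} \tag{A.4}
$$

**Step 2. Traced estimators.** Here $a_k=1$, $\operatorname{tr}H_k\ge q/4$, and $\|B\|_{\rm S}\le p^j$ by (A.2).

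If $\theta>\epsilon^{-K/2}$, Lemma D.2 and (A.4) bound the risk of ${\rm TR}(0,0)$ by

$$
C(\theta^{-1}+\gamma\epsilon^{K/2}q^{-K/2})\le C(\epsilon+T^{-1/2}),
$$

and the theorem holds. Assume from now on that $\theta\le\epsilon^{-K/2}$. The same two results give the following risk bounds:

- ${\rm TR}(0,j)$ has risk at most $C\{(p/q)^j+\vartheta_j^\pm\}/\theta$.
- ${\rm TR}(1,0)$ has risk at most $C\vartheta_{\rm lag}^\pm/\theta$.
- On $\mathscr P_+$, where $\operatorname{tr}V_k\ge q/8$, ${\rm TR}(1,K-2)$ has risk at most $C\vartheta^+_{\rm lag}/\theta$.

This proves the theorem for $\mathscr P_\pm$. It also proves it for $\mathscr P_+$, unless the minimum in (3.1) is attained at some $j$ with

$$
s:=K-2-j\ge1,\qquad \beta:=\rho^{1/(s+1)}>q^{-1/2}.
$$

We treat this case with ${\rm ST}(j)$. Since the loss is bounded, we may assume $\theta\ge\theta_+\ge\vartheta_j^+$. It follows that $\rho\theta q^{K-1}\ge\beta\gamma$.

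**Step 3. The TIPUP matrices.** We have $\mathbb E\widehat V_k=\mu_kV_k$ with $\mu_k\ge c\rho\theta q^{K-1}\ge c\beta\gamma$. By scale invariance we may use $Q_k=\widehat V_k/\mu_k=V_k+\Delta_k$. Let $G$ be a $p\times p$ standard Gaussian matrix. We claim that, for every seminorm,

$$
\mathbb E\|\Delta_k\|\le\frac C\beta\Big(\frac{\mathbb E\|G\|}{\sqrt p}+\frac{\mathbb E\|P_kGP_k\|}{\sqrt q}\Big). \tag{A.5}
$$

Apply (A.3) with $L=1$, $Q=I$ and mode $k$ placed first. The term with $\Pi=\Pi'=I$ is $YY'^\top/n$, for independent standard Gaussian matrices of size $p\times np^{K-1}$. Given $Y'$, the matrix $YY'^\top$ is Gaussian with covariance at most $\|Y'\|_{\rm S}^2I$. Also $\mathbb E\|Y'\|_{\rm S}\le2(np^{K-1})^{1/2}$. By Lemma D.1, this term contributes at most $2(p^{K-1}/n)^{1/2}\mathbb E\|G\|$.

The other terms have the laws of $\sqrt\theta\,YY'^\top P_k/n$, its transpose, and $\theta P_kYY'^\top P_k/n$, where $Y,Y'$ now have $nq^{K-1}$ columns. Since $\mathbb E\|P_kY'\|_{\rm S}\le2(nq^{K-1})^{1/2}$, the first two contribute at most $2(\theta q^{K-1}/n)^{1/2}\mathbb E\|G\|$ each. The last contributes at most $2\theta(q^{K-1}/n)^{1/2}\mathbb E\|P_kGP_k\|$.

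The assumption $\theta\le\epsilon^{-K/2}$ gives $\theta q^{K-1}\le p^{K-1}$ and $\theta q^{K/2}\le p^{K/2}$. Dividing by $\mu_k$ proves (A.5).

**Step 4. Steered estimators.** We apply (A.5) to three kinds of seminorm.

First, $\langle V_k,H_k\rangle\ge q/32$, while $\mathbb E|\langle\Delta_k,H_k\rangle|\le C/\beta\le C\sqrt q$. By Markov's inequality, the signal coefficient in (A.1) is at least $c\theta q^{K-2}$ with probability at least $1-C/\sqrt q$.

Second, the seminorms defining $a_k$, together with $\|V_k\|_{\rm F}\le8\sqrt q$, give $\mathbb Ea_k\le C/\beta$. The $Q_k$ are independent of each other and of block 1. Thus (A.4), applied conditionally, yields $\mathbb E\|N\|_{\mathcal K}\le C\gamma\beta^{-s}$.

Third, consider the bias. Theorem 4.1.1 of Tropp (2015) states that, for $m\times m$ matrices $\Lambda_i$ and independent standard normal $g_i$,

$$
\mathbb E\Big\|\sum_ig_i\Lambda_i\Big\|_{\rm S}\le\sqrt{2v\log(2m)},\qquad v=\max\Big\{\Big\|\sum_i\Lambda_i\Lambda_i^\top\Big\|_{\rm S},\Big\|\sum_i\Lambda_i^\top\Lambda_i\Big\|_{\rm S}\Big\}.
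$$

For $\Lambda[G]$ we have $v\le p\|\Lambda\|_{\rm S}^2$. Indeed, $\sum_{b'}\Lambda_{bb'}\Lambda_{bb'}^\top$ is a diagonal block of $\Lambda\Lambda^\top$, and similarly for the transpose. After a rotation of mode $k$, the same argument gives $v\le q\|\Lambda\|_{\rm S}^2$ for $\Lambda[P_kGP_k]$. By (A.2), (A.5) and $\log p\le q$,

$$
\mathbb E\|\Lambda[Q_k]\|_{\rm S}\le C\big(q+\beta^{-1}\sqrt{\log p}\big)\|\Lambda\|_{\rm S}\le Cq\|\Lambda\|_{\rm S}.
$$

Contracting one mode at a time, and using independence, gives $\mathbb E\|B\|_{\rm S}\le Cp^jq^s$.

Lemma D.2 with $L=2$ now bounds the risk of ${\rm ST}(j)$ by

$$
\frac C{\sqrt q}+C\,\frac{p^jq^s+\gamma\beta^{-s}/q}{\theta q^{K-2}}=\frac C{\sqrt q}+C\,\frac{(p/q)^j+\vartheta_j^+}{\theta}.
$$

This completes the proof. ∎

## Appendix B: Proof of Theorem 3.2

We choose a noise covariance that hides the signal from every lag-zero trace over more than $j$ modes. We then bound the cumulants of what remains. Put $\delta=cD^{-K}$. In part (i), $\theta\le\delta\theta_\star$.

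**Step 1. The prior.** Let $j$ be the largest element of $\{0,\dots,K-2\}$ with $\epsilon^{-j}<\theta_\star$, and let $j=-1$ if there is none. Then

$$
\theta\epsilon^{j+1}\le\delta,\qquad \theta\le\delta\vartheta^\star_{\rm lag},\qquad\text{and}\qquad \theta\le\delta\vartheta_j^\star\ \text{ if }j\ge0. \tag{B.1}
$$

The last two inequalities follow from (3.1). The first follows from the maximality of $j$ if $j<K-2$. If $j=K-2$, it follows from $\vartheta_{K-2}^\star=\gamma/q^{K-1}\le\epsilon^{-(K-1)}$.

Give the $A_k$ independent $N(0,1/p)$ entries, and condition on the event $\mathcal G$ that all their singular values lie in $[1/2,2]$. As $q\le p/16$, Gaussian concentration gives $\mathbb P(\mathcal G^c)\le2Ke^{-p/32}$. This is at most $1/2$, because the condition on $D$ forces $p$ to be large.

Take $J_k=J$ for all $k$. For $\mathscr P_+$, let $J=I$. For $\mathscr P_\pm$, let $J$ be a diagonal sign matrix with $|\operatorname{tr}J|\le1$. Let $\Gamma_0=I_T$, and let $\Gamma_1$ be the adjacency matrix of the path on $\{1,\dots,T\}$. Give the factors the covariance $I+\rho\,\Gamma_1\otimes J^{\otimes K}$. It lies between $0$ and $2I$, and Assumption 2 holds.

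For $h\in\{0,1\}$, put

$$
w_h=\operatorname{tr}(J^h),\qquad W_{h,k}=A_kJ^hA_k^\top-(w_h/p)I,
$$

so that $w_0=q$. For $R\subseteq\{1,\dots,K\}$, let $W_{h,R}$ be the Kronecker product with $W_{h,k}$ in the modes $k\in R$ and $I_p$ elsewhere. Then

$$
\bigotimes_kA_kJ^hA_k^\top=\sum_R(w_h/p)^{K-|R|}W_{h,R}.
$$

Define the noise covariance by

$$
\Sigma_t=\tfrac34I-\theta\sum_{|R|<K-j}\epsilon^{K-|R|}W_{0,R}.
$$

On $\mathcal G$ we have $\|W_{0,k}\|_{\rm S}\le4$. The subtracted matrix therefore has norm at most $5^K\theta\epsilon^{j+1}\le1/4$. Hence $I/2\preceq\Sigma_t\preceq I$, and the prior is supported on $\mathscr P_\star$.

Given the loadings, the stacked data are centered Gaussian. Their covariance is a nonrandom matrix plus

$$
\Xi=\sum_{(h,R)}\rho^h\theta\,(w_h/p)^{K-|R|}\ \Gamma_h\otimes W_{h,R}, \tag{B.2}
$$

with $0^0=1$. The sum is over the *types* $(0,R)$ with $|R|\ge K-j$ and $(1,R)$ with $|R|\ge1$.

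**Step 2. Reduction to cumulants.** We use Theorem 2.2 of Schramm and Wein (2022). Suppose that $y=y_0+z$, with $z$ standard Gaussian and independent of $(x,y_0)$. Then the projection in $L^2$ of the scalar $x$ onto polynomials in $y$ of degree at most $D$ has squared norm at most $\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!$. The joint cumulants $\kappa_\alpha$ are defined by

$$
\sum_\alpha\kappa_\alpha\frac{v^\alpha}{\alpha!}=\frac{\mathbb E\,xe^{\langle v,y_0\rangle}}{\mathbb E\,e^{\langle v,y_0\rangle}}.
$$

The theorem is stated for $x$ a function of $y_0$. Replacing $x$ by $\mathbb E(x\mid y_0)$ changes neither the projection nor the cumulants.

Let $y$ be $\sqrt2$ times the stacked data. It has the required form because $\Sigma_t\succeq I/2$. Let $x$ be an entry of $W_{0,1}=H_1-\epsilon I$. Conditioning on the loadings, the generating function equals

$$
\frac{\mathbb E\,xe^{v^\top\Xi v}}{\mathbb E\,e^{v^\top\Xi v}}=\sum_{m\ge0}\frac1{m!}\big\langle\operatorname{cum}(x,\Xi,\dots,\Xi),\,v^{\otimes2m}\big\rangle .
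$$

Here $\Xi$ appears $m$ times, and cumulants are taken entrywise.

The symmetric tensor with entries $\kappa_\alpha$, $|\alpha|=2m$, is $(2m)!/m!$ times the symmetrization of this cumulant tensor. Its squared norm is $(2m)!\sum_{|\alpha|=2m}\kappa_\alpha^2/\alpha!$. Symmetrization does not increase the norm, and $(2m)!/m!^2\le4^m$. Put $\mathcal C_m=\operatorname{cum}(W_{0,1},\Xi,\dots,\Xi)$. Summing over the entries of $W_{0,1}$, its degree-$D$ projection satisfies

$$
\mathbb E\|W_{0,1}^{\le D}\|_{\rm F}^2\le\sum_{0\le m\le D/2}4^m\|\mathcal C_m\|_{\rm F}^2. \tag{B.3}
$$

**Step 3. Removing the conditioning.** Let $\mathcal C_m^0$ be the same cumulant tensor under the unconditioned Gaussian law of the loadings. Entries of $W_{0,1}$ and $\Xi$ are Gaussian polynomials of degree at most $2K$, and $\theta\le p^K$ by (B.1). By hypercontractivity and Hölder's inequality, a product $U$ of $i\le D+1$ such entries has $\|U\|_{L^2}\le(CpD)^{Ki}$. Moreover,

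$$
|\mathbb E(U\mid\mathcal G)-\mathbb EU|\le4\,\mathbb P(\mathcal G^c)^{1/2}\|U\|_{L^2}.
$$

The moment–cumulant formula has at most $(D+1)^{D+1}$ terms, with coefficients at most $D!$ in absolute value. The tensor $\mathcal C_m$ has at most $p^2(Tp^K)^D$ entries. Therefore

$$
\sum_{m\le D/2}4^m\|\mathcal C_m-\mathcal C_m^0\|_{\rm F}^2\le e^{-p/32}(pT)^{CD}\le e^{-p/64}. \tag{B.4}
$$

**Step 4. Diagram expansion.** We have $\mathcal C_0^0=0$. For $m\ge1$, expand $\mathcal C_m^0$ by (B.2) over types $(h_i,R_i)$, $i=1,\dots,m$. There are at most $2^{(K+1)m}$ choices. Regard the $i$th copy of $\Xi$ as a node with one *leg* for each $k\in R_i$. Regard $W_{0,1}$ as a further node with one leg. A leg with matrix indices $(a,b)$ stands for

$$
(W_{h,k})_{ab}=\sum_{r=1}^q(J^h)_{rr}\big\{(A_k)_{ar}(A_k)_{br}-\mathbf 1_{a=b}/p\big\}.
$$

Each summand is a Wick product of two Gaussian factors, and different modes are independent. The diagram formula for cumulants of Wick products therefore applies (Peccati and Taqqu, 2011). It expresses the joint cumulant as a sum of products of covariances. The sum is over perfect matchings of the Gaussian factors that have no pair within a node and that connect all nodes.

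Only factors of the same mode can be paired, so there are at most $(2m+1)^{Km}$ matchings. A matching arranges the legs into cycles, each of length at least two. Let $\nu$ be the number of cycles. Then

$$
\nu\le1+\sum_i|R_i|/2,\qquad \nu\le1+\sum_i(|R_i|-1). \tag{B.5}
$$

The first bound counts legs. For the second, form the bipartite multigraph on nodes and cycles whose edges are the legs. It is connected, with $m+1+\nu$ vertices and $1+\sum_i|R_i|$ edges.

Take $\beta=q^{-\tau/2}$ with $0\le\tau\le1$. Averaging the two bounds in (B.5) with weights $\tau$ and $1-\tau$ gives

$$
q^\nu\le q\prod_iq^{|R_i|-1}\beta^{|R_i|-2}. \tag{B.6}
$$

We now bound the Frobenius norm of the tensor contributed by one matching.

- The column index $r$ is constant along each cycle. Summing over these indices gives a scalar of absolute value at most $q^\nu$.
- Each of the $1+\sum_i|R_i|$ pairs gives a tensor factor $I_p/p$, of norm $p^{-1/2}$.
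- Node $i$ carries its coefficient in (B.2), together with $K-|R_i|$ factors $I_p$ and a factor $\Gamma_{h_i}$ of norm at most $\sqrt{2T}$.

Multiplying these and using (B.6), the norm is at most

$$
\frac q{\sqrt p}\prod_{i=1}^m\sqrt2\,\omega(h_i,R_i),\qquad \omega(h,R)=\frac{\rho^h\theta}{\gamma}\,|w_h|^{K-|R|}q^{|R|-1}\beta^{|R|-2}. \tag{B.7}
$$

**Step 5. Choice of $\beta$.** We show that a suitable $\beta$ makes $\omega\le\delta$ for every type. Put $u=\theta q^{K-1}/\gamma$ and recall (B.1).

If $j\ge0$, take $\beta=\beta_j^\star$. Every lag-zero type then has

$$
\omega=u\beta^{|R|-2}\le u\beta^{K-2-j}=\theta/\vartheta_j^\star\le\delta.
$$

If $j=-1$, there are no lag-zero types. In that case take $\beta=q^{-1/2}$ for $\mathscr P_\pm$ and $\beta=1$ for $\mathscr P_+$.

For the lag-one types there are three cases.

- In $\mathscr P_\pm$ we have $\beta=q^{-1/2}$ and $|w_1|\le1$. So $\omega\le\rho\theta q^{|R|/2}/\gamma\le\theta/\vartheta_{\rm lag}^\pm\le\delta$.
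- In $\mathscr P_+$ with $j\ge0$ we have $\rho\le\beta^{K-1-j}$. So $\omega\le\rho u/\beta\le u\beta^{K-2-j}\le\delta$.
- In $\mathscr P_+$ with $j=-1$, $\omega=\rho u=\theta/\vartheta_{\rm lag}^+\le\delta$.

For part (ii), use the same loadings, with $J=I$ and $\Sigma_t=I$. Then (B.2) holds with all nonempty $R$ at both lags, and Steps 2–4 are unchanged. The choice $\beta=1$ gives $\omega\le u\le\delta$.

**Step 6. Conclusion.** In all cases, for $2m\le D$ and $c$ small enough,

$$
\|\mathcal C_m^0\|_{\rm F}\le\frac q{\sqrt p}\big\{2^{K+2}(D+1)^K\delta\big\}^m\le\frac q{\sqrt p}\,4^{-m}.
$$

By (B.3) and (B.4), $\mathbb E\|W_{0,1}^{\le D}\|_{\rm F}^2\le Cq^2/p$.

Finally, write $P_1=W_{0,1}+\epsilon I+(P_1-H_1)$. We have $\|\epsilon I\|_{\rm F}^2=q^2/p$ and, under the prior,

$$
\mathbb E\|P_1-H_1\|_{\rm F}^2=\mathbb E\|A_1^\top A_1-I\|_{\rm F}^2\le2q(q+1)/p .
$$

So the degree-$D$ projection of $P_1$ has squared norm at most $Cq^2/p$. Since $\|P_1\|_{\rm F}^2=q$, every polynomial estimator of degree at most $D$ satisfies $\mathbb E\|\widehat P-P_1\|_{\rm F}^2\ge q-Cq^2/p$. ∎

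## Appendix C: Proofs of Corollary 3.1 and Proposition 3.1

**Proof of Corollary 3.1.** The range of $\widetilde P_k$ contains that of the candidate in Theorem 3.1. So $\operatorname{tr}(\widetilde P_kP_k)\ge q/2$ for all $k$, with probability tending to one. Condition on such $\widetilde P_k$, which are independent of block 2.

Project modes $2,\dots,K$ of the data in block 2 on orthonormal bases of these ranges, and concatenate the mode-1 unfoldings. The result is a $p\times n_0$ matrix $Y+E$ of signal plus independent noise, with $n_0\asymp Tq^{K-1}$.

The columns of $Y$ lie in the range of $P_1$, and $c\theta n_0P_1\preceq\mathbb EYY^\top\preceq C\theta n_0P_1$. The covariance of $\operatorname{vec}Y$ is at most $C\theta P_1\otimes I$. By Lemma D.1,

$$
\mathbb E\|YY^\top-\mathbb EYY^\top\|_{\rm S}\le C\theta\sqrt{qn_0}=o(\theta n_0). \tag{C.1}
$$

So the $q$ nonzero eigenvalues of $YY^\top$ are of order $\theta n_0$, with probability tending to one.

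The covariance of $\operatorname{vec}E$ is at most $I$. Lemma D.1 thus gives $\|E\|_{\rm S}^2=O_{\mathbb P}(p+n_0)$. As $Y$ has rank at most $q$, conditioning on $Y$ also gives $\|EY^\top\|_{\rm S}=O_{\mathbb P}(\sqrt{\theta n_0p})$. By the Davis–Kahan theorem,

$$
\|\check P_1-P_1\|_{\rm S}=O_{\mathbb P}\Big(\sqrt{\frac p{\theta n_0}}+\frac p{\theta n_0}+\frac1\theta\Big).
$$

The middle term can be dropped because the left side is at most one. ∎

**Proof of Proposition 3.1.** This is a standard least squares argument. Let $\mathcal M$, $\mathcal E$ and $\widehat{\mathcal M}$ be the stacked signal, noise and fit. The first $K$ multilinear ranks of $\widehat{\mathcal M}-\mathcal M$ are at most $2q$. The basic inequality of least squares gives

$$
\|\widehat{\mathcal M}-\mathcal M\|_{\rm F}\le2\sup\|\mathcal E\times_1U_1^\top\cdots\times_KU_K^\top\|_{\rm F},
$$

where the supremum is over $U_k\in\mathbb R^{p\times2q}$ with $\|U_k\|_{\rm S}\le1$.

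For fixed $U_k$, this norm is a 1-Lipschitz function of a standard Gaussian vector, with mean at most $\{T(2q)^K\}^{1/2}$. Restricting each $U_k$ to a $1/(2K)$-net of size $e^{Cpq}$ loses at most a factor two. Hence $\|\widehat{\mathcal M}-\mathcal M\|_{\rm F}^2=O_{\mathbb P}(Tq^K+pq)$.

As in (C.1), the $q$th singular value $s_q$ of the mode-1 unfolding of $\mathcal M$ satisfies $s_q^2\ge c\theta Tq^{K-1}$ with probability tending to one. The result follows from $s_q^2\operatorname{tr}\{P_1(I-\widehat P^{\rm LS})\}\le\|\widehat{\mathcal M}-\mathcal M\|_{\rm F}^2$. ∎

## Appendix D: Technical Lemmas

The first lemma collects two standard facts.

**Lemma D.1.** *Let $x,y,y'$ be centered Gaussian vectors, where $y,y'$ are independent and have covariances at least that of $x$. For any seminorm, $\mathbb E\|x\|\le\mathbb E\|y\|$. For any bilinear map $\Phi$ and any seminorm on its range,*

$$
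\mathbb E\|\Phi(x,x)-\mathbb E\Phi(x,x)\|\le2\,\mathbb E\|\Phi(y,y')\|.
$$

*Proof.* The vector $y$ has the law of $x$ plus an independent centered vector, so the first claim is Jensen's inequality. Let $x'$ be an independent copy of $x$. Then $x_\pm=(x\pm x')/\sqrt2$ are independent copies of $x$, and

$$
\Phi(x,x)-\Phi(x',x')=\Phi(x_+,x_-)+\Phi(x_-,x_+).
$$

Apply Jensen's inequality, and then the first claim in each argument. ∎

**Lemma D.2.** *Let $\widehat S=\mu\,M_1\otimes\cdots\otimes M_L+B+N$ with $\mu\ne0$. Suppose that $M_k$ has the same range as $P_k$, and that its nonzero singular values are at least $1/8$. Then*

$$
\ell(\operatorname{UP}(\widehat S))\le C\big(\|B\|_{\rm S}+q^{-L/2}\|N\|_{\mathcal K}\big)/|\mu| .
$$

*Proof.* Let $M=\sum_{i\le q^L}s_iu_iv_i^\top$ be the SVD of the signal term, so that $s_i\ge8^{-L}|\mu|$. Put $Z^*=q^{-L/2}\sum_iu_iv_i^\top$. Up to sign, $Z^*$ is the Kronecker product of the normalized polar factors of the $M_k$. It is therefore feasible in (2.3), and $\|Z^*\|_{\rm F}=1$.

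Feasibility of $\widehat Z$ gives $u_i^\top\widehat Zv_i\le q^{-L/2}$ and $\|\widehat Z\|_{\rm F}^2\le\|\widehat Z\|_{\rm S}\|\widehat Z\|_*\le1$. Hence

$$
\langle M,Z^*-\widehat Z\rangle\ge8^{-L}|\mu|q^{L/2}\big(1-\langle Z^*,\widehat Z\rangle\big)\ge\tfrac12\,8^{-L}|\mu|q^{L/2}\|\widehat Z-Z^*\|_{\rm F}^2.
$$

By optimality of $\widehat Z$, the left side is at most

$$
\langle B+N,\widehat Z-Z^*\rangle\le2q^{L/2}\|B\|_{\rm S}+2\|N\|_{\mathcal K}.
$$

Let $\widehat P=\operatorname{UP}(\widehat S)$. We have $\operatorname{mat}_1(Z^*)\operatorname{mat}_1(Z^*)^\top=P_1/q$. The best approximation property of the SVD and the triangle inequality then give

$$
\{\ell(\widehat P)/2\}^{1/2}=\|(I-\widehat P)\operatorname{mat}_1(Z^*)\|_{\rm F}\le2\|\widehat Z-Z^*\|_{\rm F}.
$$

Combining the three displays proves the lemma. ∎

**Proof of Lemma 4.1.** The set $\mathcal K$ is invariant under conjugation by Kronecker products of $p\times p$ orthogonal matrices. We may thus take the $P_k$ to be coordinate projections. Put $m_e=p_e^{\lfloor L/2\rfloor}$ and $\nu_e=p_e^{L-2\lfloor L/2\rfloor}$.

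Slice the nonzero part of $g_i$ along the middle mode into standard Gaussian $m_1\times m_1$ matrices $G_{ib}$, $b\le\nu_1$. For even $L$ there is a single slice. Define $G'_{ib'}$, $b'\le\nu_2$, in the same way. Let $\xi_0,\zeta_0$ be the corresponding $m_1\times m_2$ submatrices of $\xi,\zeta$, and put $u=\operatorname{vec}\xi_0$ and $v=\operatorname{vec}\zeta_0$. For $N=\sum_i\alpha_ig_ig_i'^\top$,

$$
\langle N,\xi\otimes\eta\otimes\zeta\rangle=\sum_{b,b'}\eta_{bb'}\ u^\top\Big(\sum_i\alpha_iG_{ib}\otimes G'_{ib'}\Big)v .
$$

Since $\widetilde{\mathbb E}$ is nonnegative on squares, it obeys the Cauchy–Schwarz inequality. In particular $\widetilde{\mathbb E}\|\eta\|_{\rm F}^2\le1$, and

$$
\|N\|_{\mathcal K}^2\le\sup_{\widetilde{\mathbb E}}\widetilde{\mathbb E}\,(u\otimes u)^\top\Psi\,(v\otimes v),\qquad \Psi=\sum_{i,i',b,b'}\alpha_i\alpha_{i'}\,G_{ib}\otimes G'_{ib'}\otimes G_{i'b}\otimes G'_{i'b'} .
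$$

Let $\mathbb E_1$ and $\mathbb E_2$ be the expectations over $(g_i)$ and $(g_i')$. Define

$$
\Psi_{12}=(1-\mathbb E_1)(1-\mathbb E_2)\Psi,\qquad \Psi_1=(1-\mathbb E_1)\sum_{i,b}\alpha_i^2\,G_{ib}\otimes G_{ib},
$$

and define $\Psi_2$ like $\Psi_1$, with $G'$ in place of $G$. Computing the partial expectations gives

$$
\begin{aligned}
(u\otimes u)^\top\Psi(v\otimes v)={}&(u\otimes u)^\top\Psi_{12}(v\otimes v)+\nu_1\nu_2\|\alpha\|_2^2\|\xi_0\|_{\rm F}^2\|\zeta_0\|_{\rm F}^2\\
&+\nu_1\operatorname{vec}(\xi_0^\top\xi_0)^\top\Psi_2\operatorname{vec}(\zeta_0^\top\zeta_0)\\
&+\nu_2\operatorname{vec}(\xi_0\xi_0^\top)^\top\Psi_1\operatorname{vec}(\zeta_0\zeta_0^\top).
\end{aligned}
$$

Subtracting any of $\|\xi_0\|_{\rm F}^4$, $\|\xi_0^\top\xi_0\|_{\rm F}^2$ and $\|\xi_0\xi_0^\top\|_{\rm F}^2$ from $\|\xi\|_{\rm F}^4$ leaves a sum of squares, by Lagrange's identity. The same holds for $\zeta$. Cauchy–Schwarz for $\widetilde{\mathbb E}$ therefore yields

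$$
\|N\|_{\mathcal K}^2\le\|\Psi_{12}\|_{\rm S}+\nu_1\|\Psi_2\|_{\rm S}+\nu_2\|\Psi_1\|_{\rm S}+\nu_1\nu_2\|\alpha\|_2^2. \tag{D.1}
$$

Two applications of Lemma D.1 give $\mathbb E\|\Psi_{12}\|_{\rm S}\le4\,\mathbb E\|\Psi^\circ\|_{\rm S}$. Here $\Psi^\circ$ is defined like $\Psi$, but with four independent Gaussian arrays in its four positions. We bound it by a trace-moment comparison in the style of Haagerup and Thorbjørnsen (1999).

Let $r=\lceil\log p\rceil$. Expand $\mathbb E\operatorname{tr}(\Psi^\circ\Psi^{\circ\top})^r$ as a sum over $2r$ labels $(i,i',b,b')$. Each term factors over the four positions. By Wick's formula, the factor in a given position is a sum over those pairings of $\{1,\dots,2r\}$ that join equal labels of that position. Each pairing has a nonnegative weight that does not depend on the labels. The weights of all pairings sum to $\mathbb E\operatorname{tr}(GG^\top)^r$, for one standard Gaussian matrix $G$ of the relevant size $m_e$. As $m_e\ge q\ge r$, this sum is at most $m_e(Cm_e)^r$.

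Fix the four pairings. Retain only the constraints of the first on $(i,b)$ and of the fourth on $(i',b')$. Because $\alpha_i\ge0$, the sum of the coefficients over the labels is then at most $(\nu_1\|\alpha\|_2^2)^r(\nu_2\|\alpha\|_2^2)^r$. Taking the $2r$th root and using $m_e^{1/r}\le C$, we obtain

$$
\mathbb E\|\Psi^\circ\|_{\rm S}\le C\|\alpha\|_2^2\sqrt{\nu_1\nu_2}\,m_1m_2 .
$$

The same argument with two positions gives

$$
\mathbb E\|\Psi_e\|_{\rm S}\le C\Big(\nu_e\sum_i\alpha_i^4\Big)^{1/2}m_e\le C\|\alpha\|_2^2\sqrt{\nu_e}\,m_e .
$$

Finally, $\nu_e\le\sqrt{\nu_e}\,m_e=p_e^{L/2}$. By (D.1), $\mathbb E\|N\|_{\mathcal K}^2\le C\|\alpha\|_2^2(p_1p_2)^{L/2}$, which proves the lemma. ∎
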